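# A short proof of the oracle property in the continuous generalized linear model with current status data

Claude

*Autonomous unpublished manuscript*

**Summary.** Tian, Wang and Song (2014) established the oracle property of the SCAD-penalized likelihood estimator for current status data when the number of covariates satisfies $p_n^3/n\to0$. We give a shorter proof under their moment, smoothness, signal and tuning conditions. The penalized likelihood is maximized over a ball of radius $n^{-1/2}$ centred at the linearized oracle estimator. A single expansion of the score then gives existence, the rate of convergence, sparsity and asymptotic normality, with no preliminary consistency theorem. This construction does not need their eigenvalue condition on the third derivative. Under the upper eigenvalue bound used in their proof, the same argument applies to every root-$(n/p_n)$-consistent local maximizer. We also recover their consistency theorem.

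**Key words:** Current status data; Diverging dimension; Linearized estimator; Oracle property; SCAD penalty.

## 1 Introduction

Current status data record only whether an event has occurred by a random inspection time (Huang, 1996). In a regression model for such data, the log-likelihood need not be concave. The smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001), used to select covariates, is neither convex nor smooth. The asymptotic theory therefore concerns local maximizers.

Fan and Peng (2004) proved the oracle property for general likelihoods when $p_n^5/n\to0$. They remarked that regression structure should allow $p_n^3/n\to0$. Tian, Wang and Song (2014), henceforth TWS, obtained this rate for current status data. Their proof has three stages: consistency, sparsity and normality. Each stage has its own Taylor expansion and its own remainder estimate.

A second approach constructs an estimator in the true submodel and then checks that it solves the full penalized problem. See Fan and Lv (2011) for canonical generalized linear models, Kwon and Kim (2012) for general likelihoods, and Gauss and Nagler (2024) for estimating equations. This approach allows $p_n>n$ under further conditions, but it adds a verification to the analysis of the submodel. For smooth unpenalized equations, Kuchibhotla (2018) obtains existence and a linear expansion together from a fixed point theorem and a continuity bound on the Jacobian.

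Our proof begins with the explicit linear statistic $\beta^*$ that the estimator should approximate. We maximize the penalized likelihood over the ball of radius $n^{-1/2}$ about $\beta^*$ and test the maximizer against two perturbations. Shrinking an inactive coordinate proves sparsity. Moving towards the centre proves that the maximizer is within $o_P(n^{-1/2})$ of $\beta^*$. It is therefore interior, which proves existence, and it inherits the normal limit of $\beta^*$.

The choice of centre also simplifies the remainder. The error of $\beta^*$ has covariance of order $1/n$ in every direction, so the quadratic form in the remainder is controlled by a trace instead of a largest eigenvalue. The required trace bound follows from the boundedness of the covariates. The only probabilistic tools in the proof of the oracle property are Markov's inequality and Lyapunov's central limit theorem.

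Several ingredients are borrowed. Working on a small ball about the optimizer of a quadratic approximation is the device of Hjort and Pollard (1993, Lemma 2) for convex criteria, and it is the closest antecedent of our argument. Comparing the score with the slope of the penalty is due to Fan and Li (2001). Testing optimality in the direction of a reference point is standard; see Loh and Wainwright (2015). Our contribution is to combine these with the trace bound, in diverging dimension and without concavity.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Model and penalized likelihood

### 2.1 The model

Let $Y=g(\beta_0^\top X)+\varepsilon$, where $\beta_0\in\mathbb R^{p_n}$. The inverse link $g$ and the distribution function $F$ of $\varepsilon$ are known and three times differentiable. The error is independent of $(X,Z)$, where $Z$ is the inspection variable. We observe independent copies $W_i=(\delta_i,X_i,Z_i)$, $1\le i\le n$, of $(\delta,X,Z)$, where $\delta$ is the indicator of $\{Y\le Z\}$. Up to a term free of $\beta$, the log-likelihood is

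$$
\ell_n(\beta)=\sum_{i=1}^n L_i(\beta^\top X_i),\qquad
L_i(t)=\delta_i\log F(Z_i-g(t))+(1-\delta_i)\log\{1-F(Z_i-g(t))\}.
$$

### 2.2 The penalized likelihood

Fix $a>2$. The SCAD penalty $P_\lambda$ is the continuous function on $[0,\infty)$ with $P_\lambda(0)=0$ and

$$
P_\lambda'(t)=\min\{\lambda,\ (a\lambda-t)_+/(a-1)\},\qquad t>0 .
$$

It is $\lambda$-Lipschitz, equals $\lambda t$ on $[0,\lambda]$, and is constant on $[a\lambda,\infty)$. The penalized likelihood is

$$
Q_n(\beta)=\ell_n(\beta)-n\sum_{j=1}^{p_n}P_{\lambda_n}(|\beta_j|).
$$

We order the covariates so that exactly the first $k_n$ coordinates of $\beta_0$ are nonzero. For a vector $v$, let $v^{(1)}$ contain its first $k_n$ coordinates and $v^{(2)}$ the rest.

## 3 Asymptotic properties of the estimator

Write $p=p_n$, $k=k_n$, $\lambda=\lambda_n$ and $\gamma=\sqrt{p/n}$. Expectations are taken under $\beta_0$. Put

$$
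s_i=L_i'(\beta_0^\top X_i),\qquad d_i=L_i''(\beta_0^\top X_i),\qquad I=E(s_1^2X_1X_1^\top).
$$

The upper left $k\times k$ block $I_1$ of $I$ is the Fisher information of the true submodel. Conditions (A1)–(A5) below are those of TWS, with positive constants $M_1,\dots,M_6$ independent of $n$.

**(A1)** $E(s_1X_1)=0$.

**(A2)** $E(d_1X_1X_1^\top)=-I$.

**(A3)** The eigenvalues of $I$ lie in $[M_1,M_2]$.

**(A4)** $\max_j|X_{1j}|\le M_3$, $Ed_1^2\le M_4$ and $Es_1^4\le M_5$.

**(A5)** For all $\beta$ in a large enough open set $S_n\ni\beta_0$, we have $|L_i'''(\beta^\top X_i)|\le H_i=H(W_i)$, where $EH_1^2\le M_6$.

"Large enough" has the meaning needed in TWS: for each fixed $K$, the set $S_n$ eventually contains the closed ball of radius $K\gamma$ about $\beta_0$.

The sixth condition of TWS concerns $J=E(H_1X_1X_1^\top)$. As printed, it bounds the extreme eigenvalues of $J$ away from zero, which we never need. Their remainder estimates use the following upper bound instead.

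**(A6′)** $\lambda_{\max}(J)=O(1)$.

By a *local maximizer* we mean a sequence of estimators that maximizes $Q_n$ locally with probability tending to one.

**Theorem 3.1 (Consistency).** *Assume (A1)–(A5) and $n\lambda_n^2=O(1)$. Suppose that either*

*(i) $p_n^2/n\to0$ and (A6′) holds, or*

*(ii) $p_n^3/n\to0$.*

*Then $Q_n$ has a local maximizer with $\|\hat\beta_n-\beta_0\|=O_P(\sqrt{p_n/n})$.*

**Remark 3.1.** Case (i) contains Theorem 3.1 of TWS with the sixth condition as their proof uses it, and relaxes $p_n^3/n\to0$. Case (ii) is included to cover the printed wording as well. Neither case is used to prove the main theorem, which follows.

**Theorem 3.2 (Oracle property).** *Assume (A1)–(A5) and*

$$
p_n^3/n\to0,\qquad \min_{j\le k_n}|\beta_{0j}|/\lambda_n\to\infty,\qquad \sqrt{p_n/n}\,/\lambda_n\to0 .
$$

*Then $Q_n$ has a local maximizer with $\|\hat\beta_n-\beta_0\|=O_P(\sqrt{p_n/n})$ and the following properties.*

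*(1) Sparsity: $\Pr(\hat\beta_n^{(2)}=0)\to1$.*

*(2) Asymptotic normality: for any deterministic unit vectors $\alpha=\alpha_n\in\mathbb R^{k_n}$,*

$$
\sqrt n\,\alpha^\top I_1^{1/2}\big(\hat\beta_n^{(1)}-\beta_0^{(1)}\big)\xrightarrow{D}N(0,1).
$$

*If (A6′) also holds, then every local maximizer with $\|\hat\beta_n-\beta_0\|=O_P(\sqrt{p_n/n})$ satisfies (1) and (2).*

**Remark 3.2.** TWS state the oracle property for the local maximizer supplied by their consistency theorem. However, the tuning conditions $n\lambda_n^2=O(1)$ and $\sqrt{p_n/n}/\lambda_n\to0$ are incompatible. Existence must therefore be proved under the hypotheses of Theorem 3.2 itself, and we have made it part of the conclusion. The last assertion covers any other choice of consistent local maximizer.

## 4 Discussion

The proof of Theorem 3.2 uses the current status model only through (A1)–(A5) and the form $L_i(\beta^\top X_i)$ of the summands. It also gives an explicit error bound: the estimator differs from the linear statistic $\beta^*$ by $O_P(p_n^{3/2}/n)$. The condition $p_n^3/n\to0$ says exactly that this bound is $o_P(n^{-1/2})$. We do not claim that the condition is necessary.

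As in TWS, the results concern local maximizers, and the ball used to locate one depends on $\beta_0$. The construction is a proof device and does not provide an algorithm. We do not know whether (A6′) can be removed from the last assertion of Theorem 3.2.

## A Appendix

Let $U(\beta)=n^{-1}\nabla\ell_n(\beta)$ and $U_0=U(\beta_0)$, and define the remainder $R$ by

$$
U(\beta_0+h)=U_0-Ih+R(h). \tag{A.1}
$$

Put $G=\mathrm{Id}+J$, where $\mathrm{Id}$ is the identity matrix. Since $J$ is positive semidefinite and $\|X_i\|\le M_3\sqrt p$,

$$
h^\top Gh\ge\|h\|^2,\qquad \operatorname{tr}G\le(1+M_3^2M_6^{1/2})\,p. \tag{A.2}
$$

Maximizers over closed balls are chosen measurably (Jennrich, 1969, Lemma 2). If the ball is not contained in $S_n$, we take its centre instead. This will happen with probability tending to zero.

**Lemma A.1.** *Assume (A1)–(A5) and $p^2/n\to0$. Then $\|U_0\|=O_P(\gamma)$. Moreover, there is $T_n=O_P(1)$ such that*

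$$
\|R(h)\|\le T_n\sqrt p\,(\gamma^2+h^\top Gh)
$$

*for all $h$ for which the segment from $\beta_0$ to $\beta_0+h$ lies in $S_n$.*

**Proof.** First, $E\|U_0\|^2=\operatorname{tr}(I)/n\le M_2\gamma^2$. Next, the matrices

$$
A=\frac1n\sum_i d_iX_iX_i^\top,\qquad B=\frac1n\sum_iH_iX_iX_i^\top
$$

have means $-I$ and $J$. By independence, in the Frobenius norm,

$$
E\|A+I\|_F^2+E\|B-J\|_F^2\le(M_4+M_6)M_3^4\,p^2/n .
$$

Hence $\Delta=\|A+I\|_F+\|B-J\|_F=O_P(\sqrt p\,\gamma)=o_P(1)$.

With $t_i=X_i^\top h$, Taylor's theorem gives $|L_i'(\beta_0^\top X_i+t_i)-s_i-d_it_i|\le H_it_i^2$. Multiplying by $X_i$ and averaging, we obtain

$$
\|R(h)\|\le\|(A+I)h\|+M_3\sqrt p\;h^\top Bh
\le\Delta\|h\|+M_3\sqrt p\,(h^\top Jh+\Delta\|h\|^2).
$$

Since $\gamma\|h\|\le\gamma^2+\|h\|^2$, we may take $T_n=\Delta/(\sqrt p\,\gamma)+M_3(1+\Delta)$. ∎

**Proof of Theorem 3.2.** Define the linearized oracle estimator by

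$$
\beta^*=\beta_0+h^*,\qquad h^{*(1)}=I_1^{-1}U_0^{(1)},\qquad h^{*(2)}=0 .
$$

Let $\hat\beta$ maximize $Q_n$ over the ball $\mathcal B=\{\beta:\|\beta-\beta^*\|\le n^{-1/2}\}$. Put $h=\hat\beta-\beta_0$ and $e=\hat\beta-\beta^*$, so that $h=h^*+e$.

*Step 1: Rate and remainder.* The vector $h^*$ has mean zero and covariance $n^{-1}\operatorname{diag}(I_1^{-1},0)$, and $\|e\|^2\le1/n$. Thus

$$
E(h^{*\top}Gh^*)\le\frac{\operatorname{tr}G}{M_1n},\qquad e^\top Ge\le\frac{\operatorname{tr}G}{n}.
$$

By (A.2), $\mathcal B\subset S_n$ with probability tending to one, and

$$
h^\top Gh=O_P(\gamma^2). \tag{A.3}
$$

In particular, $\|h\|=O_P(\gamma)$. Lemma A.1 and (A.1) give

$$
\|R(h)\|=O_P(p^{3/2}/n)=o_P(n^{-1/2}),\qquad \|U(\hat\beta)\|=O_P(\gamma).
$$

Since $\gamma=o(\lambda)$ and $\min_{j\le k}|\beta_{0j}|/\lambda\to\infty$, with probability tending to one we have

$$
\|U(\hat\beta)\|<\lambda,\qquad |\hat\beta_j|>a\lambda\ \ (j\le k),\qquad |\hat\beta_j|<\lambda\ \ (j>k).
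$$

We work on this event. For $\beta$ near $\hat\beta$, the function $n^{-1}Q_n(\beta)$ then equals $n^{-1}\ell_n(\beta)-\lambda\sum_{j>k}|\beta_j|$ plus a constant.

*Step 2: Shrink an inactive coordinate.* Suppose that $\hat\beta_j\ne0$ for some $j>k$. Moving this coordinate towards zero keeps the point in $\mathcal B$, because $\beta_j^*=0$. It increases $n^{-1}Q_n$ at an initial rate of at least $\lambda-|U_j(\hat\beta)|>0$, which contradicts maximality. Thus $\hat\beta^{(2)}=0$, proving (1).

*Step 3: Move towards the centre.* Now $e^{(2)}=0$. For small $\theta>0$, the point $\hat\beta-\theta e$ lies in $\mathcal B$ and has the same penalty as $\hat\beta$. Hence $e^\top U(\hat\beta)\ge0$. By the definition of $h^*$, we have $(U_0-Ih^*)^{(1)}=0$, so (A.1) yields

$$
0\le e^\top U(\hat\beta)=-e^\top Ie+e^\top R(h)\le-M_1\|e\|^2+\|e\|\,\|R(h)\| .
$$

Consequently,

$$
\|\hat\beta-\beta^*\|\le\|R(h)\|/M_1=o_P(n^{-1/2}). \tag{A.4}
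$$

With probability tending to one, $\hat\beta$ is therefore interior to $\mathcal B$, and so it is a local maximizer of $Q_n$ in $\mathbb R^p$.

*Step 4: Normality.* By (A.4) and (A3),

$$
\sqrt n\,\alpha^\top I_1^{1/2}\big(\hat\beta^{(1)}-\beta_0^{(1)}\big)=\frac1{\sqrt n}\sum_{i=1}^nV_i+o_P(1),\qquad V_i=s_i\,\alpha^\top I_1^{-1/2}X_i^{(1)} .
$$

For each $n$, the $V_i$ are independent and identically distributed with mean zero and variance one. Also $EV_1^4\le M_5M_3^4p^2/M_1^2=o(n)$. Lyapunov's theorem proves (2).

Finally, assume (A6′), and let $\hat\beta$ be any local maximizer with $\|h\|=O_P(\gamma)$. Then (A.3) is immediate. The small moves in Steps 2 and 3 cannot increase $Q_n$, now by local maximality. The argument from (A.3) onwards therefore gives (1), (A.4) and (2). ∎

This completes the proof of the main theorem. It remains to treat the different tuning regime of Theorem 3.1.

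**Proof of Theorem 3.1(i).** Since $\gamma=o(n^{-1/4})$, condition (A5) lets us choose $r_n\le n^{-1/4}$ with $r_n/\gamma\to\infty$ such that the closed ball of radius $r_n$ about $\beta_0$ eventually lies in $S_n$. Let $\hat\beta=\beta_0+h$ maximize $Q_n$ over this ball. Lemma A.1 and (A6′) give $\|R(h)\|=O_P(\sqrt p\,n^{-1/2})=O_P(\gamma)$.

The sum $\sum_jP_\lambda(|\beta_j|)$ is $\lambda\sqrt p$-Lipschitz. Moving from $\hat\beta$ towards the centre therefore shows that

$$
0\le h^\top U(\hat\beta)+\lambda\sqrt p\,\|h\|\le\|h\|\big(\|U_0\|+\|R(h)\|+\lambda\sqrt p-M_1\|h\|\big).
$$

As $\lambda\sqrt p=O(\gamma)$, we get $\|h\|=O_P(\gamma)=o_P(r_n)$. Thus $\hat\beta$ is interior with probability tending to one. ∎

**Proof of Theorem 3.1(ii).** This case uses the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) in the following form. Suppose that $\phi_i=\phi(\cdot,W_i)$ vanishes at zero and is $C_i$-Lipschitz, where $C_i=C(W_i)$ is integrable. Let $\sigma_i$ be independent uniform signs, independent of the data. Then

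$$
E\sup_{\|h\|\le r}\Big|\sum_i\{\phi_i(X_i^\top h)-E\phi_i(X_i^\top h)\}\Big|\le4r\,E\Big\|\sum_i\sigma_iC_iX_i\Big\|. \tag{A.5}
$$

Fix an integer $K\ge1$, put $r=K\gamma$, and let $n$ be large. Below, $c$ denotes constants independent of $K$ and $n$. For $\|h\|\le r$, put

$$
t_i=X_i^\top h,\qquad \Lambda_i(h)=L_i(\beta_0^\top X_i+t_i)-L_i(\beta_0^\top X_i),\qquad C_i=|s_i|+|d_i|+H_i .
$$

Here $|t_i|\le M_3\sqrt p\,r\le1$ and $EC_i^2\le c$. On the interval of attainable $t_i$, the function $\Lambda_i$ is $C_i$-Lipschitz in $t_i$ and satisfies $|\Lambda_i-s_it_i|\le C_it_i^2$. Extend it by constants beyond that interval. Then (A.5) gives

$$
E\zeta\le cr\gamma,\qquad\text{where }\ \zeta=\sup_{\|h\|\le r}\Big|\frac1n\sum_i\{\Lambda_i(h)-E\Lambda_i(h)\}\Big| .
$$

Now let $\|h\|=r$. We have $\min(|\Lambda_1|,1)\ge|s_1t_1|-(s_1^2+C_1)t_1^2$. Since $pr\to0$, it follows that

$$
\{E\min(\Lambda_1^2,1)\}^{1/2}\ge M_1^{1/2}r-cpr^2=(M_1^{1/2}-o(1))\,r .
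$$

Being a likelihood ratio, $\exp\Lambda_1$ has mean at most one. Also $\exp(x)-1-x\ge\min(x^2,1)/3$ for all real $x$. Hence $-E\Lambda_1(h)\ge M_1r^2/4$ for large $n$, uniformly on the sphere. The Lipschitz bound on the penalty now gives

$$
\sup_{\|h\|=r}n^{-1}\{Q_n(\beta_0+h)-Q_n(\beta_0)\}\le-M_1r^2/4+\zeta+cr\gamma .
$$

By Markov's inequality, for all large $n$ the left side is negative with probability at least $1-c/K$.

Choose the least $K$ for which the ball lies in $S_n$ and this supremum is negative. Such a $K$ exists with probability tending to one, and it is $O_P(1)$. A maximizer over the corresponding ball is interior and lies within $K\gamma$ of $\beta_0$. ∎
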